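# Products of variograms: An exact interpolation theorem and a local criterion for the standard models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $d\ge2$ and $0<\alpha<2$, we determine all continuous rotationally invariant functions $\gamma$ on $\mathbb R^d$ such that $\gamma\psi$ is a variogram whenever $\psi$ and $|\xi|^\alpha\psi$ are continuous variograms. No isotropy is required of $\psi$. It follows that the product of two Matérn, Cauchy or Dagum variograms with local exponents in $(0,2)$, each with its own range and geometric anisotropy, is a variogram if and only if its leading term at the origin is one. We give an exact criterion for this leading term and locate the admissible mismatch of the anisotropies up to constants independent of the dimension. We also answer, in the negative, a question on fractional powers of Bernstein functions.

*Keywords:* Bernstein functions; geometric anisotropy; Riesz kernels; variograms

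## 1. Introduction

Since the work of Schoenberg [20], positive definite and conditionally negative definite functions have been studied side by side. In spatial statistics they appear as covariances and variograms [7], and new models are usually built from old ones by operations which preserve these classes. Both classes are stable under sums, mixtures and limits. They behave differently under multiplication: a product of covariances is always a covariance, while a product of variograms may or may not be a variogram.

Throughout, a *variogram* is a continuous even function $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)\ge0$ such that
$$\sum_{j,k=1}^n a_ja_k\,\psi(\xi^{(j)}-\xi^{(k)})\le0\qquad\text{for all }\xi^{(j)}\in\mathbb R^d,\ a_j\in\mathbb R\text{ with }\sum_{j=1}^na_j=0. \tag{1}$$
Such functions are also called *permissible*, and they form a cone $\mathcal V_d$. We always assume that $d\ge2$.

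Ma [15] showed that, for $\gamma$ homogeneous of degree one, $(1-e^{-a_1\gamma})(1-e^{-a_2\gamma})$ is permissible exactly when $\gamma(\xi)=|A\xi|$ for some matrix $A$. Porcu and Schilling [17] raised the general problem of characterizing the variograms whose product is permissible. They proved that $g_1(|A\xi|^\alpha)g_2(|A\xi|^\beta)$ is a variogram for all Bernstein functions $g_1,g_2$ and all $\alpha,\beta\ge0$ with $\alpha+\beta\le2$. Koumandos and Pedersen [14], Proposition 5.1, obtained the corresponding product rule for generalized Bernstein functions. In all these results both factors are functions of the same norm and are permissible in every dimension. The last two give sufficient conditions only, by a differentiation in one variable.

We work in a fixed dimension and allow one factor to be arbitrary. Let $0<\alpha<2$. Our main result, Theorem 6, describes all continuous rotationally invariant $\gamma$ for which
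$$\psi\in\mathcal V_d\ \text{ and }\ |\xi|^\alpha\psi\in\mathcal V_d\quad\Longrightarrow\quad\gamma\psi\in\mathcal V_d .$$
These functions have an integral representation of Lévy–Khinchine type, and a single explicit $\psi$ suffices to test the implication. This is an exact interpolation theorem for the variogram cone. It is comparable to Donoghue's theorem [9] for quadratic norms, in which the interpolating functions are the complete Bernstein functions.

The theorem solves the product problem for the Matérn, Cauchy and Dagum classes singled out in [17], and for a larger class which includes models of finite range. If $\gamma_1,\gamma_2$ belong to this class, with local exponents $\alpha,\beta\in(0,2)$, and $A_1,A_2$ are invertible matrices, then
$$\gamma_1(A_1\xi)\,\gamma_2(A_2\xi)\in\mathcal V_d\quad\Longleftrightarrow\quad|A_1\xi|^\alpha|A_2\xi|^\beta\in\mathcal V_d .$$
Permissibility is thus decided at the origin, whatever the ranges and the tails of the factors. This local principle is false for general variograms, and we do not classify all pairs of variograms with a permissible product.

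We then decide when the right-hand side holds. Besides an exact criterion, we give a sufficient and a necessary bound for one explicit function of the singular values of $A_2A_1^{-1}$. Both bounds are independent of $d$ and carry the factor $2-\alpha-\beta$. In particular, the two anisotropies must coincide if $\alpha+\beta=2$, as in Ma's model, but they may differ if $\alpha+\beta<2$.

Finally, we show that the product theorem of [17] does not extend to real powers: $g(x^a)^{1/a}$ need not be a Bernstein function when $g$ is one and $0<a<1$. This question is recorded as open by Gomilko and Tomilov [11].

Section 2 collects the tools and introduces the relevant classes. Section 3 contains the interpolation theorem and its consequences, and Section 4 treats anisotropic power variograms.

## 2. Test functions and rotationally invariant variograms

We begin with standard material, for which we refer to [3] and [19]. The cone $\mathcal V_d$ is stable under linear changes of the variable. It is also stable under mixtures and pointwise limits whenever the result is continuous. Its elements are the functions
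$$\psi(\xi)=\psi(0)+Q\xi\cdot\xi+\int_{x\ne0}(1-\cos x\cdot\xi)\,\nu(dx), \tag{2}$$
where $\psi(0)\ge0$, $Q$ is positive semidefinite and $\nu$ is a positive measure integrating $1\wedge|x|^2$. Consequently, $0\le\psi(\xi)\le C(1+|\xi|^2)$, the function $\sqrt\psi$ is subadditive, and $n^{-2}\psi(n\xi)\to Q\xi\cdot\xi$.

The class $\mathcal{CM}$ of completely monotone functions on $(0,\infty)$ consists of the Laplace transforms of positive measures on $[0,\infty)$. It is closed under pointwise limits. The class $\mathcal{BF}$ of Bernstein functions consists of all $g\ge0$ with $g'\in\mathcal{CM}$. Equivalently, $g(x)=c_0+c_1x+\int_{(0,\infty)}(1-e^{-xt})\,\nu(dt)$, with $c_0,c_1\ge0$ and a positive measure $\nu$ integrating $1\wedge t$.

We write $\hat\phi(\xi)=\int e^{-ix\cdot\xi}\phi(x)\,dx$. Let $\omega_d$ be the area of the unit sphere of $\mathbb R^d$ and let
$$\Omega_d(r)=\Gamma(d/2)\,(2/r)^{d/2-1}J_{d/2-1}(r),$$
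so that $\Omega_d(|\xi|)$ is the characteristic function of the uniform law on this sphere. Since $\Omega_d'(r)=-r\,\Omega_{d+2}(r)/d$,
$$1-\Omega_d(s|\xi|)=\frac{|\xi|^2}{d}\int_0^s r\,\Omega_{d+2}(r|\xi|)\,dr. \tag{3}$$
The indicator of the ball of radius $r$ has Fourier transform $(\omega_d/d)\,r^d\Omega_{d+2}(r|\xi|)$. Hence, if $w\ge0$ and $\int_0^\infty w(r)r^d\,dr<\infty$, then
$$v(x)=\int_{|x|}^\infty w(r)\,dr\quad\Longrightarrow\quad v\in L^1(\mathbb R^d),\quad\hat v(\xi)=\frac{\omega_d}{d}\int_0^\infty w(r)\,r^d\,\Omega_{d+2}(r|\xi|)\,dr. \tag{4}$$

**Theorem 1** (Schoenberg, Bochner; see [19, 20]). *Let $C$ and $f$ be continuous on $[0,\infty)$.*

(i) *$C(|\xi|)$ is positive definite on $\mathbb R^d$ if and only if $C(r)=\int_{[0,\infty)}\Omega_d(Rr)\,\rho(dR)$ for a finite positive measure $\rho$.*

(ii) *$f(|\xi|^2)\in\mathcal V_d$ for all $d$ if and only if $f\in\mathcal{BF}$.*

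We shall check permissibility by the following form of the positive maximum principle. Let $\mathcal T$ be the set of even $\phi\in C_c^\infty(\mathbb R^d)$ with $\phi\ge0$ and $\phi(0)=0$, and put
$$\langle\psi,\phi\rangle=-(2\pi)^{-d}\int\psi(\xi)\hat\phi(\xi)\,d\xi .$$

**Lemma 2.** *Let $\psi$ be real, continuous, even and polynomially bounded, with $\psi(0)\ge0$. Then $\psi\in\mathcal V_d$ if and only if $\langle\psi,\phi\rangle\ge0$ for all $\phi\in\mathcal T$.*

*In particular, let $\psi(\xi)=\int(1-\cos x\cdot\xi)\,n(x)\,dx$, where $n$ is real, even, continuous off the origin and $\int(1\wedge|x|^2)|n(x)|\,dx<\infty$. Then $\psi\in\mathcal V_d$ if and only if $n\ge0$.*

**Proof.** For $\phi\in\mathcal T$, Fourier inversion gives
$$\langle1,\phi\rangle=0,\qquad\langle Q\xi\cdot\xi,\phi\rangle=\operatorname{tr}\big(Q\nabla^2\phi(0)\big),\qquad\langle1-\cos x\cdot\xi,\phi\rangle=\phi(x).$$
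As $\phi$ has a minimum at the origin, necessity follows from (2).

Conversely, by cutting off, the inequality $\langle\psi,\phi\rangle\ge0$ extends to all even Schwartz functions $\phi\ge0$ with $\phi(0)=0$. Take $\phi(x)=|\sum_ja_je^{i\xi^{(j)}\cdot x}|^2e^{-\varepsilon|x|^2}$ and let $\varepsilon\to0$ to obtain (1). The last assertion holds because in that case $\langle\psi,\phi\rangle=\int\phi\,n\,dx$. $\square$

Here is a classical example. Let $d=2$, write $\xi=r(\cos\theta,\sin\theta)$ and let $g$ be smooth and $\pi$-periodic. Since $g(\theta)=\frac14\int_0^{2\pi}|\sin(\theta-\vartheta)|\,(g+g'')(\vartheta)\,d\vartheta$, we have
$$r\,g(\theta)=\int_{\mathbb R^2}(1-\cos x\cdot\xi)\,n(x)\,dx,\qquad n(x)=\frac{(g+g'')(\arg x+\pi/2)}{2\pi|x|^3}. \tag{5}$$
So $r\,g(\theta)$ is a variogram if and only if $g+g''\ge0$.

We now introduce our main classes. For $0<\alpha<2$, set
$$G(r)=G_{d,\alpha}(r)=\int_0^r s^{\alpha-1}\,\Omega_{d+2}(s)\,ds .$$
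For $0<R\le\infty$, let $m_R$ be the measure on $(0,\infty)$ with tail $m_R(r,\infty)=r^{\alpha-2}\mathbf 1_{\{r<R\}}$. By (3) and Fubini's theorem,
$$\int\big(1-\Omega_d(s|\xi|)\big)\,m_R(ds)=\frac1d\,|\xi|^{2-\alpha}G(R|\xi|),\qquad R<\infty. \tag{6}$$
For $R=\infty$, scaling shows that the left-hand side is a positive multiple of $|\xi|^{2-\alpha}$. In both cases,
$$\int(1\wedge s^2)\,m_R(ds)=\frac2\alpha\,(1\wedge R)^\alpha. \tag{7}$$
As $0\le1-\Omega_d(s)\le2(1\wedge s^2)$, it follows that $0\le G(r)\le C(1\wedge r^\alpha)$. The functions in the next definition are therefore finite and continuous.

**Definition 3.** Let $0<\alpha<2$. The class $\mathcal V_d^\alpha$ consists of all functions
$$\gamma(\xi)=c_0+c_1|\xi|^\alpha+\int_{(0,\infty)}G_{d,\alpha}(R|\xi|)\,\mu(dR),\qquad\xi\in\mathbb R^d, \tag{8}$$
where $c_0,c_1\ge0$ and $\mu$ is a positive measure integrating $1\wedge R^\alpha$. A function $\gamma$ on $\mathbb R^d$ is *of type $\alpha$* if
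$$\gamma(\xi)=\int_0^{|\xi|}s^{\alpha-1}C(s)\,ds, \tag{9}$$
where $C(|\cdot|)$ is a non-zero continuous positive definite function on $\mathbb R^{d+2}$.

**Lemma 4.** *A function $\gamma$ is of type $\alpha$ if and only if $\gamma\in\mathcal V_d^\alpha$ and $|\xi|^{-\alpha}\gamma(\xi)$ has a limit in $(0,\infty)$ as $\xi\to0$.*

**Proof.** Insert Theorem 1(i), in dimension $d+2$, into (9). This gives (8) with $c_0=0$, $c_1=\rho(\{0\})/\alpha$ and $\mu(dR)=R^{-\alpha}\rho(dR)$. The limit equals $C(0)/\alpha>0$.

Conversely, if the limit is finite for a function (8), then $c_0=0$, and $\int R^\alpha\mu(dR)<\infty$ by Fatou's lemma. The computation can then be reversed. $\square$

Table 1 lists examples, among them the Matérn [16], Cauchy [10] and Dagum [4] classes. In all rows but the last, $C(\sqrt x)$ is completely monotone, so that $C(|\cdot|)$ is positive definite in every dimension. The last row uses Askey's theorem [1] that $(1-|\xi|)_+^\tau$ is positive definite on $\mathbb R^n$ for $\tau\ge(n+1)/2$.

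**Table 1.** Functions of type $\alpha\in(0,2)$, with $r=|\xi|$.

| Model | $\gamma$ | Parameters | $C(r)$, up to a constant |
|---|---|---|---|
| Power | $r^\alpha$ | | $1$ |
| Powered exponential | $1-e^{-r^\alpha}$ | | $e^{-r^\alpha}$ |
| Matérn | $1-\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)$ | $\alpha=2\nu$ | $r^{1-\nu}K_{1-\nu}(r)$ |
| Cauchy | $1-(1+r^\alpha)^{-\tau}$ | $\tau>0$ | $(1+r^\alpha)^{-\tau-1}$ |
| Dagum | $\big(r^\rho/(1+r^\rho)\big)^\tau$ | $0<\rho\le2$, $\alpha=\rho\tau$ | $(1+r^\rho)^{-\tau-1}$ |
| Logarithmic | $\log(1+r^\alpha)$ | | $(1+r^\alpha)^{-1}$ |
| Finite range | $\int_0^{r\wedge1}s^{\alpha-1}(1-s)^\tau ds$ | $\tau\ge(d+3)/2$ | $(1-r)_+^\tau$ |

## 3. Products of variograms and their permissibility

The closest earlier result is the following. We shall not use it, and it will reappear as a special case.

**Theorem 5** ([17], Theorem 10 and Corollary 11). *If $g_1,g_2\in\mathcal{BF}$, $\alpha,\beta\ge0$ and $\alpha+\beta\le2$, then $g_1(|\xi|^\alpha)\,g_2(|\xi|^\beta)\in\mathcal V_d$ for every $d$.*

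One may read this as saying that the factors of the permissible product $|\xi|^\alpha|\xi|^\beta$ can be replaced by certain other functions. The next theorem identifies all rotationally invariant functions which can replace the factor $|\xi|^\alpha$, whatever the other variogram is.

**Theorem 6.** *Let $d\ge2$, $0<\alpha<2$, and let $\gamma:\mathbb R^d\to\mathbb R$ be continuous and rotationally invariant. The following are equivalent:*

(i) *$\gamma\psi\in\mathcal V_d$ for every $\psi\in\mathcal V_d$ such that $|\xi|^\alpha\psi\in\mathcal V_d$;*

(ii) *$\gamma\psi_\alpha\in\mathcal V_d$, where*
$$\psi_\alpha(\xi)=\frac{|\xi|^2+(2-\alpha)\xi_1^2}{|\xi|^\alpha},\qquad\psi_\alpha(0)=0;$$

(iii) *$\gamma\in\mathcal V_d^\alpha$.*

The proof rests on the Riesz kernel
$$u(x)=\int_{|x|}^\infty r^{\alpha-d-1}\,dr=\frac{|x|^{\alpha-d}}{d-\alpha}.$$
Since $0<\alpha<d$, its distributional Fourier transform is $\hat u(\xi)=c_*|\xi|^{-\alpha}$ with a constant $c_*>0$; see [21], Chapter V.

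The key observation is that $|\xi|^{-\alpha}G(R|\xi|)$ is the Fourier transform of an increasing convex function of $u$. This lets us use the tangent line argument familiar from the Córdoba–Córdoba inequality [8]. The numerator of $\psi_\alpha$ corresponds to an elliptic operator for which $u$ is a borderline subsolution, as in the theory of Pucci's extremal operators [18].

**Proof of Theorem 6.** (iii)$\Rightarrow$(i). Let $\psi$ and $P=|\xi|^\alpha\psi$ be variograms. By (8), it suffices to show that $G(R|\xi|)\psi(\xi)$ is a variogram for each $R>0$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, non-increasing, compactly supported and equal to $1$ near $0$. Put
$$v(x)=\int_{|x|}^\infty\chi(r)\,r^{\alpha-d-1}\,dr .$$
Since $\chi$ is non-increasing, we have, for all $z$ and all $y\notin\{0,z\}$,
$$v(y-z)-v(y)-\chi(|y|)\big(u(y-z)-u(y)\big)=\int_{|y-z|}^{|y|}\big(\chi(r)-\chi(|y|)\big)\,r^{\alpha-d-1}\,dr\ge0. \tag{10}$$

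Let $\phi\in\mathcal T$. Then $\phi_1(y)=\chi(|y|)\phi(y)$ also belongs to $\mathcal T$. For $k\in\{u,v\}$ and $\varphi\in\mathcal T$, Parseval's formula reads
$$\int\big(k(y-z)-k(y)\big)\varphi(y)\,dy=-(2\pi)^{-d}\int(1-\cos z\cdot\xi)\,\hat k(\xi)\hat\varphi(\xi)\,d\xi .$$
Multiplying (10) by $\phi(y)$ and integrating therefore gives
$$\int(1-\cos z\cdot\xi)\,H(\xi)\,d\xi\ge0\quad\text{for all }z,\qquad\text{where }H=c_*|\xi|^{-\alpha}\hat\phi_1-\hat v\,\hat\phi. \tag{11}$$

The function $(1+|\xi|^2)H$ is integrable. Replacing $z$ by $tz$, dividing by $t^2$ and letting $t\to0$, we also get $\int(z\cdot\xi)^2H\,d\xi\ge0$. Now $P$ has a representation (2) with $P(0)=0$. Hence Fubini's theorem yields $\int PH\,d\xi\ge0$, that is,
$$\langle P\hat v,\phi\rangle\ge c_*\langle\psi,\phi_1\rangle\ge0 .$$
By Lemma 2, $P\hat v$ is a variogram. By (4),
$$P(\xi)\hat v(\xi)=\frac{\omega_d}{d}\,\psi(\xi)\,|\xi|^\alpha\int_0^\infty\chi(r)\,r^{\alpha-1}\Omega_{d+2}(r|\xi|)\,dr .$$
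As $\chi$ decreases to $\mathbf 1_{[0,R]}$, this converges pointwise to $(\omega_d/d)\,\psi(\xi)G(R|\xi|)$, which is therefore a variogram.

(i)$\Rightarrow$(ii). Put $q(\xi)=|\xi|^2+(2-\alpha)\xi_1^2$ and $L=\Delta+(2-\alpha)\partial_1^2$, so that $\widehat{L\phi}=-q\hat\phi$. The function $|\xi|^\alpha\psi_\alpha=q$ is a variogram, so we need only show that $\psi_\alpha\in\mathcal V_d$. Off the origin,
$$\partial_j^2u=|x|^{\alpha-d-2}\Big((d+2-\alpha)\frac{x_j^2}{|x|^2}-1\Big),$$
and therefore
$$Lu=(2-\alpha)(d+2-\alpha)\,x_1^2\,|x|^{\alpha-d-4}\ge0 .$$
Let $\phi\in\mathcal T$. Then $\phi=O(|x|^2)$ and $\nabla\phi=O(|x|)$ at the origin. If we integrate by parts on $\{|x|>\varepsilon\}$, the boundary terms are $O(\varepsilon^\alpha)$. Consequently,
$$c_*\langle\psi_\alpha,\phi\rangle=\int u\,L\phi\,dx=\int\phi\,Lu\,dx\ge0,$$
and Lemma 2 applies.

(ii)$\Rightarrow$(iii). The average of $\gamma\psi_\alpha$ over all rotations is a positive multiple of $|\xi|^{2-\alpha}\gamma$. This function is thus a rotationally invariant variogram vanishing at the origin. Averaging (2), we find that
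$$|\xi|^{2-\alpha}\gamma(\xi)=c_1|\xi|^2+\int_{(0,\infty)}\big(1-\Omega_d(s|\xi|)\big)\,m(ds), \tag{12}$$
with $c_1\ge0$ and a positive measure $m$ integrating $1\wedge s^2$. Write $T(r)=m(r,\infty)$. We claim that
$$r\mapsto r^{2-\alpha}\,T(r)\quad\text{is non-increasing on }(0,\infty). \tag{13}$$

Let $N_s(x)=\omega_d^{-1}\int_{|x|}^\infty\mathbf 1_{\{r<s\}}r^{1-d}\,dr$. By (3) and (4), $|\xi|^2\hat N_s(\xi)=1-\Omega_d(s|\xi|)$. Hence
$$\gamma\psi_\alpha=c_1q+\int q\,\hat N_s\,m(ds),$$
and all terms are non-negative. Suppose that $\phi\in\mathcal T$ vanishes near the origin. Then $\langle q,\phi\rangle=0$, and one integration by parts gives
$$\langle q\hat N_s,\phi\rangle=\int N_s\,L\phi\,dx=\frac1{\omega_d}\int_{|x|<s}\big(x\cdot\nabla\phi+(2-\alpha)x_1\partial_1\phi\big)\frac{dx}{|x|^d}.$$
We integrate with respect to $m$ and apply Lemma 2 to $\gamma\psi_\alpha$. This yields
$$\int T(|x|)\,\big(x\cdot\nabla\phi+(2-\alpha)x_1\partial_1\phi\big)\frac{dx}{|x|^d}\ge0. \tag{14}$$

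We now let $\phi$ concentrate on the hyperplane $x_1=0$. Take $\phi(x)=\eta(|x|)\zeta_\varepsilon(x_1)$, where $0\le\eta\in C_c^\infty(0,\infty)$ and $\zeta_\varepsilon(t)=\varepsilon^{-1}\zeta(t/\varepsilon)$ for an even probability density $\zeta\in C_c^\infty(\mathbb R)$. With $r=|x|$, the bracket in (14) equals
$$\Big(r+(2-\alpha)\frac{x_1^2}{r}\Big)\eta'(r)\,\zeta_\varepsilon(x_1)+(3-\alpha)\,\eta(r)\,x_1\zeta_\varepsilon'(x_1).$$
In the variables $(x_1,r)$, the volume element is $\omega_{d-1}\,r\,(r^2-x_1^2)^{(d-3)/2}\,dr\,dx_1$, with $\omega_1=2$. Its density is smooth for $r\in\operatorname{supp}\eta$ and small $x_1$. As $\varepsilon\to0$, we have $\zeta_\varepsilon\to\delta_0$ and $t\zeta_\varepsilon'(t)\to-\delta_0$ against continuous functions. Hence (14) gives
$$0\le\int_0^\infty T(r)\,\frac{r\eta'(r)-(3-\alpha)\eta(r)}{r^2}\,dr=\int_0^\infty r^{2-\alpha}T(r)\,\big(r^{\alpha-3}\eta(r)\big)'\,dr .$$
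So $r^{2-\alpha}T(r)$ has a non-positive distributional derivative. It is right-continuous, and (13) follows.

By (13), $r^{2-\alpha}T(r)=\tilde\mu((r,\infty])$ for a positive measure $\tilde\mu$ on $(0,\infty]$. Comparing tails, we see that $m=\int m_R\,\tilde\mu(dR)$. By (7), $\tilde\mu$ integrates $1\wedge R^\alpha$. Insert this decomposition into (12), use (6) and divide by $|\xi|^{2-\alpha}$. This gives (8) for $\xi\ne0$, with $\mu=\tilde\mu/d$ on $(0,\infty)$; the mass of $\tilde\mu$ at infinity produces $c_0$. By continuity, (8) also holds at $\xi=0$. $\square$

Taking $\psi=1$ shows that $\mathcal V_d^\alpha\subset\mathcal V_d$. If we ask for the interpolation property in all dimensions, we arrive exactly at the generalized Bernstein functions of order $\alpha/2$, which were studied for other reasons in [13].

**Proposition 7.** *Let $0<\alpha<2$ and let $f:[0,\infty)\to[0,\infty)$ be continuous. Then $f(|\xi|^2)\in\mathcal V_d^\alpha$ for all $d\ge2$ if and only if $f$ is differentiable on $(0,\infty)$ and $x^{1-\alpha/2}f'(x)$ is completely monotone.*

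**Proof.** Put $a=\alpha/2$. If $x^{1-a}f'(x)=\int e^{-xt}\rho(dt)$, then
$$f(|\xi|^2)=f(0)+2\int\Big(\int_0^{|\xi|}s^{\alpha-1}e^{-ts^2}\,ds\Big)\rho(dt).$$
The inner integrals are of type $\alpha$ in every dimension, and property (i) of Theorem 6 is preserved by mixtures.

Conversely, let $f(|\xi|^2)\in\mathcal V_d^\alpha$ for all $d$. By (12) and Theorem 1(ii),
$$x^{1-a}f(x)=c_1x+\int(1-e^{-xt})\,\nu(dt)$$
is a Bernstein function. In dimension $d$, the measure in (12) has the tail $T(r)=\int\mathbb P(2tX_d>r^2)\,\nu(dt)$, where $X_d$ is chi-squared with $d$ degrees of freedom. Put $r^2=2dy$. By (13),
$$y\mapsto y^{1-a}\int\mathbb P(tX_d/d>y)\,\nu(dt)$$
is non-increasing. The integrand is at most $1\wedge(t/y)$, and $X_d/d\to1$ in probability. The limit as $d\to\infty$ is therefore $y^{1-a}\nu(y,\infty)$, unless $y$ is an atom of $\nu$.

By right-continuity, $y^{1-a}\nu(y,\infty)$ is non-increasing on all of $(0,\infty)$. Write it as $\tau((y,\infty])$ with a positive measure $\tau$. Then
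$$f(x)=c_1x^a+x^a\int_0^\infty e^{-xy}\nu(y,\infty)\,dy=c_1x^a+\int_{(0,\infty]}\int_0^{xt}y^{a-1}e^{-y}\,dy\,\tau(dt).$$
Thus $x^{1-a}f'(x)=ac_1+\int_{(0,\infty)}t^ae^{-xt}\,\tau(dt)$ is completely monotone. $\square$

**Corollary 8.** *Let $\alpha,\beta\in(0,2)$.*

(i) *If $\psi$ and $|\xi|^\alpha\psi$ are variograms, then so is $g(|\xi|^\alpha)\psi$ for every $g\in\mathcal{BF}$. In particular, $|\xi|^s\psi$ is a variogram for $0<s<\alpha$.*

(ii) *Let $\gamma_1\in\mathcal V_d^\alpha$ and $\gamma_2\in\mathcal V_d^\beta$. Then $\gamma_1\gamma_2\in\mathcal V_d^{\alpha+\beta}$ if $\alpha+\beta<2$, and $\gamma_1\gamma_2\in\mathcal V_d$ if $\alpha+\beta=2$.*

**Proof.** For $f(x)=g(x^{\alpha/2})$, the function $x^{1-\alpha/2}f'(x)=\frac\alpha2g'(x^{\alpha/2})$ is completely monotone. So $g(|\xi|^\alpha)\in\mathcal V_d^\alpha$, which proves (i).

Let $\alpha+\beta<2$ and $\psi,\,|\xi|^{\alpha+\beta}\psi\in\mathcal V_d$. By (i), $|\xi|^\alpha\psi$ and $|\xi|^\beta\psi$ are variograms. Theorem 6, applied to $\gamma_1$, shows that $\gamma_1\psi$ and $|\xi|^\beta\gamma_1\psi$ are variograms. Applied to $\gamma_2$, it shows that $\gamma_1\gamma_2\psi$ is a variogram. Hence $\gamma_1\gamma_2$ has property (i) of Theorem 6 for the exponent $\alpha+\beta$. For $\alpha+\beta=2$, use the same two steps with $\psi=1$. $\square$

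Part (ii) contains Theorem 5 and extends it to models which are permissible only in a given dimension. Since $\psi$ need not be isotropic in Theorem 6, we can also give each factor its own anisotropy. This leads to necessary and sufficient conditions.

**Theorem 9.** *Let $d\ge2$. For $i=1,\dots,n$, let $\gamma_i$ be of type $\alpha_i\in(0,2)$ on $\mathbb R^d$ and let $A_i$ be an invertible $d\times d$ matrix.*

(i) *Let $\psi\in\mathcal V_d$ be arbitrary. Then $\gamma_1(\varepsilon A_1\xi)\psi(\xi)$ is a variogram for all $\varepsilon>0$ if and only if $|A_1\xi|^{\alpha_1}\psi(\xi)$ is a variogram.*

(ii) *$\gamma_1(A_1\xi)\,\gamma_2(A_2\xi)$ is a variogram if and only if $|A_1\xi|^{\alpha_1}|A_2\xi|^{\alpha_2}$ is a variogram.*

(iii) *All the products $\prod_{i\in I}\gamma_i(A_i\xi)$, $I\subset\{1,\dots,n\}$, are variograms if and only if all the products $\prod_{i\in I}|A_i\xi|^{\alpha_i}$ are variograms.*

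**Proof.** By Lemma 4, $\varepsilon^{-\alpha_i}\gamma_i(\varepsilon A_i\xi)$ tends to a positive multiple of $|A_i\xi|^{\alpha_i}$ as $\varepsilon\to0$. Since $\mathcal V_d$ is invariant under dilations, this proves necessity in all three parts.

Sufficiency in (i) is Theorem 6 in the variable $\varepsilon A_1\xi$. For (iii), we show by induction on $k=0,\dots,n$ that
$$\prod_{i\in I,\ i\le k}\gamma_i(A_i\xi)\prod_{i\in I,\ i>k}|A_i\xi|^{\alpha_i}\in\mathcal V_d\qquad\text{for every }I .$$
The case $k=0$ is the assumption. In the step from $k-1$ to $k$, only sets $I\ni k$ matter. Let $\psi$ be the product over $I\setminus\{k\}$. By the induction hypothesis, $\psi$ and $|A_k\xi|^{\alpha_k}\psi$ are variograms, so (i) applies.

Sufficiency in (ii) follows from (iii), because each $|A_i\xi|^{\alpha_i}$ is a variogram. $\square$

**Remark 10.** The assumption that $\gamma_1$ be of type $\alpha_1$ cannot be weakened in part (i). Let $\gamma$ be continuous and rotationally invariant with $\gamma(\xi)\sim|\xi|^\alpha$ at the origin. If $\gamma$ is not of type $\alpha$, then $\gamma\psi_\alpha$ is not a variogram, by Lemma 4 and Theorem 6, although $|\xi|^\alpha\psi_\alpha$ is one.

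Smoother members of the standard families give nothing new. By subadditivity of the square root, a variogram which is $o(|\xi|^2)$ at the origin vanishes identically. This excludes, for instance, the product of a function of type $\beta$ with a Gaussian variogram or with a Matérn variogram of smoothness $\nu\ge1$.

**Remark 11.** Part (ii) fails if the Euclidean norms $|A_i\xi|$ are replaced by general norms. In the plane, take $g(\theta)=1+N^{-3}\cos N\theta$ with $N$ even and large. By (5), $p_1=r\,g(\theta)$ and $p_2=r/g(\theta)$ are variograms, and $p_1p_2=|\xi|^2$.

Let $n$ be the density (5) of $p_1$ and let $k=g+g''$. Then $\Delta n$ has the sign of $9k+k''$, which takes negative values because $k''=(N-N^{-1})\cos N\theta$. Choose $\phi\in\mathcal T$, vanishing near the origin, with $\int\phi\,\Delta n\,dx<0$. We have $\langle|\xi|^2,\phi\rangle=0$ and $\langle|\xi|^2p_1,\phi\rangle=-\int n\,\Delta\phi\,dx$. Hence, for small $t>0$,
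$$\big\langle(1-e^{-tp_1})\,p_2,\phi\big\rangle=\frac{t^2}{2}\int\phi\,\Delta n\,dx+O(t^3)<0 .$$
Fix such a $t$. For small $s>0$, the product $(1-e^{-tp_1})(1-e^{-sp_2})$ is then not a variogram, although its leading term $st|\xi|^2$ is one.

We close the section with real powers. If $g\in\mathcal{BF}$, then $g(x^{1/n})^n\in\mathcal{BF}$ for all $n\in\mathbb N$. This is due to Berg, Boyadzhiev and deLaubenfels [2], and it also follows from Corollary 8. Gomilko and Tomilov [11], Appendix, ask whether $g(x^a)^{1/a}\in\mathcal{BF}$ for every $a\in(0,1)$. They prove this for $a\le1/2$ and for special Bernstein functions $g$. In general the answer is negative, although we do not determine the exact set of admissible exponents.

**Proposition 12.** *There is $a_0<1$ such that $h_a(x)=(1-e^{-x^a})^{1/a}$ is not a Bernstein function for any $a\in(a_0,1)$.*

**Proof.** Suppose that $h_a\in\mathcal{BF}$ along a sequence $a\uparrow1$. As $h_a\le1$, we have $1-h_a\in\mathcal{CM}$. The operator $(\partial_x+1)^2$ multiplies the representing measure by $(1-t)^2$. It therefore preserves $\mathcal{CM}$, and it annihilates $1-h_1=e^{-x}$. Hence $(\partial_x+1)^2(h_1-h_a)/(1-a)$ is completely monotone.

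Since $h_a(x)$ is smooth in $(a,x)$, the limit $(\partial_x+1)^2\,\partial_ah_a|_{a=1}$ is completely monotone as well. Now
$$\partial_ah_a(x)\big|_{a=1}=xe^{-x}\log x-(1-e^{-x})\log(1-e^{-x})=xe^{-x}\log x+e^{-x}-\sum_{k\ge2}\frac{e^{-kx}}{k(k-1)} .$$
The limit therefore equals
$$\frac{e^{-x}}{x}-\sum_{k\ge2}\frac{k-1}{k}\,e^{-kx}.$$
This is the Laplace transform of $\mathbf 1_{(1,\infty)}(t)\,dt-\sum_{k\ge2}(1-1/k)\,\delta_k$, which is not a positive measure. By uniqueness of Laplace transforms, we have a contradiction. $\square$

## 4. Products of anisotropic power variograms

Theorem 9 leaves us with the function
$$P(\xi)=|A_1\xi|^\alpha|A_2\xi|^\beta,\qquad\alpha,\beta\in(0,2),$$
where $A_1,A_2$ are invertible. By Theorem 9(ii), every criterion in this section holds equally for $\gamma_1(A_1\xi)\gamma_2(A_2\xi)$, where $\gamma_1$ is of type $\alpha$ and $\gamma_2$ is of type $\beta$. Geometric means of Euclidean norms also occur in convex geometry, where they generate the subspaces of $L_0$ [12].

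Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A_2A_1^{-1}$ and let $\bar\sigma$ be their geometric mean. Put
$$\lambda_j=(\sigma_j/\bar\sigma)^2,\qquad a=\alpha/2,\qquad b=\beta/2,\qquad c=a+b .$$
After a linear change of variables and multiplication by a constant, we may assume that
$$P(\xi)=\Big(\sum_j\xi_j^2\Big)^a\Big(\sum_j\lambda_j\xi_j^2\Big)^b,\qquad\prod_j\lambda_j=1 .$$

For $c<1$ and $F\in C^2[0,1]$, define
$$\Lambda[F]=\frac acF(0)+\frac bcF(1)+C_{a,b}\int_0^1\frac{(1-s)F(0)+sF(1)-F(s)}{s^{1+b}(1-s)^{1+a}}\,ds, \tag{15}$$
where, with $B$ the beta function,
$$C_{a,b}=-\frac1{B(-a,-b)}=\frac{ab}{c(1-c)\,B(1-a,1-b)}>0 .$$
This is a Dirichlet average in the sense of Carlson [6], continued to negative parameters.

**Theorem 13.** *Let $\alpha+\beta<2$. Then $P$ is a variogram if and only if $\Lambda[F_x]\ge0$ for all unit vectors $x$, where*
$$F_x(s)=\prod_{j=1}^d(1-s+s\lambda_j)^{-1/2}\,\Big(\sum_{j=1}^d\frac{x_j^2}{1-s+s\lambda_j}\Big)^{-d/2-c}.$$

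**Proof.** Let $p,q>0$ and $F(s)=((1-s)p+sq)^{a+b}$. For $a,b<0$, Euler's integral gives
$$\int_0^1F(s)\,s^{-1-b}(1-s)^{-1-a}\,ds=B(-a,-b)\,p^aq^b .$$
The integral in (15) then equals $B(-a,-b)\big(\frac acp^c+\frac bcq^c-p^aq^b\big)$. Its numerator is $O(s(1-s))$, so this identity continues analytically to $a,b<1$. For our parameters it says that $\Lambda[F]=p^aq^b$.

We have $|\xi|^{2c}=C\int(1-\cos x\cdot\xi)|x|^{-d-2c}\,dx$ with $C>0$. A linear substitution gives
$$\Big(\sum_j(1-s+s\lambda_j)\xi_j^2\Big)^c=C\int(1-\cos x\cdot\xi)\,F_x(s)\,dx .$$
Apply $\Lambda$ to both sides. Since $F_x(s)$ and $F_x''(s)$ are bounded by a multiple of $|x|^{-d-2c}$, uniformly in $s$, Fubini's theorem yields
$$P(\xi)=C\int(1-\cos x\cdot\xi)\,\Lambda[F_x]\,dx .$$
The function $x\mapsto\Lambda[F_x]$ is even, homogeneous and continuous off the origin. Lemma 2 completes the proof. $\square$

The outcome of this criterion is governed by the single number
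$$D=d\,\log\frac{\sigma_1}{\bar\sigma}\,\log\frac{\bar\sigma}{\sigma_d},$$
which vanishes exactly when $|A_1\xi|$ and $|A_2\xi|$ are proportional.

**Theorem 14.** *Let $d\ge2$ and $\alpha,\beta\in(0,2)$.*

(i) *If $D\le(2-\alpha-\beta)/32$, then $P$ is a variogram.*

(ii) *If $P$ is a variogram, then*
$$D\le(2-\alpha-\beta)\Big(\frac1\alpha+\frac1\beta\Big)B\Big(1-\frac\alpha2,1-\frac\beta2\Big).$$

**Proof.** If $c>1$, then $P$ grows too fast to be a variogram, and both assertions are vacuous.

If $c=1$, they say that $P$ is a variogram exactly when all $\lambda_j$ are equal. Sufficiency is clear. Conversely, a variogram which is homogeneous of degree two equals its quadratic part in (2). As $P$ is even in each coordinate, this form is diagonal. Hence $\sum\lambda_j^b\xi_j^2=(\sum\lambda_j\xi_j^2)^b$ on the unit sphere, and strict concavity of $t^b$ forces the $\lambda_j$ to coincide.

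From now on, let $c<1$. We may assume that $D>0$. Put $\ell_j=\log\lambda_j$, $M=\ell_1>0$ and $m=-\ell_d>0$. Then $\sum\ell_j=0$ and
$$\delta:=dMm=4D .$$
We write $F=F_x$, $h=\log F$ and $N=d/2+c$, so that $d/2\le N\le d$.

(i) The assumption is $\delta\le(1-c)/4$. Summing the inequalities $(M-\ell_j)(\ell_j+m)\ge0$, as in [5], we get $\sum\ell_j^2\le\delta$. In particular, $M,m\le\sqrt\delta\le1/2$.

Fix $s\in[0,1]$. The numbers $e_j=(\lambda_j-1)/(1-s+s\lambda_j)$ lie between $1-\exp(-\ell_j)$ and $\exp(\ell_j)-1$. Hence, with $p=4M/3$ and $q=4m/3$,
$$-q\le e_j\le p,\qquad|e_j-\ell_j|\le\ell_j^2 .$$
It follows that $e_j^2\le(p-q)e_j+pq$, and that $S=\frac12\sum e_j$ satisfies $|S|\le\delta/2$.

Let $w_j$ be the probability weights proportional to $x_j^2/(1-s+s\lambda_j)$. Differentiation gives
$$h'=-S+N\sum w_je_j,\qquad h''=\frac12\sum e_j^2+N\Big(\sum w_je_j\Big)^2-2N\sum w_je_j^2 .$$
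Therefore
$$\begin{aligned}\frac{F''}{F}=h'^2+h''&\ge h'^2-2(p-q)(h'+S)-2Npq\\&\ge-(p-q)^2-2|p-q|\,|S|-2d\,pq\\&\ge-\Big(\frac{16}9+\frac23+\frac{32}9\Big)\delta=-6\delta\ge-2(1-c).\end{aligned}$$

With $F^*=\max_{[0,1]}F$, we obtain $F''\ge-2(1-c)F^*$, and so
$$F(s)\le(1-s)F(0)+sF(1)+(1-c)F^*\,s(1-s).$$
In particular, $\max\{F(0),F(1)\}\ge cF^*$. Inserting both estimates into (15) gives
$$\Lambda[F]\ge\Big(\min\{a,b\}-\frac{ab}{c}\Big)F^*>0 .$$
By Theorem 13, $P$ is a variogram.

(ii) Since $\lambda_d<1<\lambda_1$, there is a unit vector $x=(x_1,0,\dots,0,x_d)$ with $x_1^2/\lambda_1+x_d^2/\lambda_d=1$. For this vector, $F(0)=F(1)=1$ and
$$\sum_j\frac{x_j^2}{1-s+s\lambda_j}=\frac{1-s+s\lambda_1\lambda_d}{(1-s+s\lambda_1)(1-s+s\lambda_d)} .$$
For fixed $s$, let $k(\ell)=\log(1-s+se^\ell)$. This function is convex with $k(0)=0$, and
$$h(s)=N\big(k(M)+k(-m)-k(M-m)\big)-\frac12\sum_jk(\ell_j).$$

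The first bracket is non-negative, since $0$ and $M-m$ lie in $[-m,M]$ and have the same sum as its endpoints. Bounding $k$ by its chord on $[-m,M]$ and using $\sum\ell_j=0$, we also have
$$\sum_jk(\ell_j)\le d\,\frac{m\,k(M)+M\,k(-m)}{M+m}.$$
As $N\ge d/2$, it follows that
$$h(s)\ge\frac d2\Big(\frac{M\,k(M)+m\,k(-m)}{M+m}-k(M-m)\Big)=\frac d2\int_{-m}^Mk''(\ell)\,\Theta(\ell)\,d\ell .$$
Here $\Theta\ge0$ is the kernel for the error of linear interpolation at the point $M-m$. It does not depend on $s$, and testing with $\ell^2/2$ shows that $\int\Theta\,d\ell=Mm/2$.

In particular, $h\ge0$. Moreover, for every $\ell$,
$$\int_0^1\frac{k''(\ell)}{s(1-s)}\,ds=\int_0^1\frac{e^\ell\,ds}{(1-s+se^\ell)^2}=1 .$$
Using $F-1\ge h$, we conclude that
$$\int_0^1\frac{F(s)-1}{s^{1+b}(1-s)^{1+a}}\,ds\ge\int_0^1\frac{h(s)}{s(1-s)}\,ds\ge\frac{dMm}{4}=D .$$
If $P$ is a variogram, Theorem 13 gives $0\le\Lambda[F]\le1-C_{a,b}D$. This is the asserted bound. $\square$

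The effect of the dimension depends on the shape of the mismatch. If the singular values are $(t,1,\dots,1)$, as for two space–time models which are isotropic in space and differ in their time scales, then $D=(1-1/d)\log^2t$. For $\alpha+\beta<2$, a fixed neighbourhood of $t=1$ is thus admissible in all dimensions. If they are $(t,1,\dots,1,1/t)$, then $D=d\log^2t$, and the largest admissible value of $|\log t|$ has the exact order $d^{-1/2}$.

In the plane there is a sharp threshold, which can be computed in closed form when $\alpha+\beta=1$.

**Proposition 15.** *Let $d=2$, $\alpha,\beta>0$, $\alpha+\beta\le2$ and $\kappa=\sigma_1/\sigma_2$. There is $\kappa^*=\kappa^*(\alpha,\beta)\in[1,\infty)$ such that $P$ is a variogram if and only if $\kappa\le\kappa^*$. If $\alpha+\beta=1$, then*
$$\kappa^*=\frac{\sqrt2+\sqrt{2+\alpha\beta}}{\sqrt{\alpha\beta}} .$$

**Proof.** Here $\lambda_1=\kappa$ and $\lambda_2=1/\kappa$. The set of admissible $\kappa\ge1$ is closed. By Theorem 14, it is bounded and contains $1$. We show that it is an interval.

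For $z=x+iy$ with $y>0$, consider the quadratic form $q_z(\xi)=|\xi_1+z\xi_2|^2/y$. It has determinant $1$ and trace $(1+|z|^2)/y$. For $\xi\ne0$, the function $z\mapsto1/q_z(\xi)$ is the imaginary part of a Möbius automorphism of the upper half-plane. The operator $y^2\Delta_z$ is invariant under such maps, and $y^2\Delta_zy^{-b}=b(b+1)y^{-b}$. Hence, for each $\phi\in\mathcal T$, the function $W(z)=\langle|\xi|^\alpha q_z^b,\phi\rangle$ solves
$$y^2\Delta_zW=b(b+1)W .$$
In particular, $W$ has no negative local minimum.

Suppose that $\kappa>1$ is admissible. Then $W\ge0$ on the boundary of the disc $\{z:(1+|z|^2)/y\le\kappa+1/\kappa\}$, and hence in its interior. By Lemma 2, all ratios in $[1,\kappa]$ are admissible.

Now let $\alpha+\beta=1$ and $T=\kappa+1/\kappa$. By (5), $P$ is a variogram if and only if $\Phi(t)=P(e+te^\perp)$ satisfies $\Phi''(0)\ge0$ for every unit vector $e$. We have
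$$\Phi(t)=(1+t^2)^a\big(p+2\rho t+(T-p)t^2\big)^b,\qquad\rho^2=p(T-p)-1,$$
where $p$ runs through $[1/\kappa,\kappa]$ as $e$ varies. A direct computation gives
$$p\,\frac{\Phi''(0)}{\Phi(0)}=\alpha p+\frac\beta p+\alpha\beta\Big(p+\frac1p-T\Big).$$
The right-hand side is positive for $p>0$ outside $[1/\kappa,\kappa]$, so we may minimize over all $p>0$. The condition becomes $\alpha\beta T\le2\sqrt{\alpha\beta(2+\alpha\beta)}$, which is equivalent to $\kappa\le\kappa^*$. $\square$

For example, the product of two planar Matérn variograms of smoothness $\nu=1/4$, with arbitrary ranges, is permissible if and only if their relative anisotropy ratio satisfies $\kappa\le3+2\sqrt2$.
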